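# The Value of a Price Broadcast for Decentralized Learning in Time-Varying Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a time-varying game with $m$ shared constraints, each player sees its own contribution to the constraints but not their current price. This paper determines how much that ignorance slows the tracking of the variational generalized Nash equilibrium (GNE). The players communicate over a graph of diameter $D$, and a coordinator may broadcast $b\ge0$ bits per round. For strongly monotone games with first-order feedback and equilibrium path length at most $\Phi$, the best dimension-free guarantee on dynamic regret and constraint violation, among deterministic algorithms, has order

$$\min\Big\{T,\ D(1+\Phi)+\sqrt{\tau T}+(\tau T^2\Phi)^{1/3}\Big\},\qquad \frac D\tau=\min\Big\{D,\ 1+\frac{bD+\log_2D}{\log_2(m+1)}\Big\}.$$

This holds on every connected graph with at least three players. With no coordinator and fixed $m$, learning is therefore slowed by a factor of order $D/\log D$. The logarithm is gained by playing out guesses about which constraint is most violated, and a counting argument shows that nothing more can be gained.

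## I. Introduction

Shared capacities, such as power lines or communication links, are commonly rationed by prices. In a noncooperative game, the price is the multiplier that all players face at the variational GNE [1]. If a coordinator announces it, each player can improve its action locally. Decentralized methods dispense with the coordinator, and in a static game the players have time to agree on the price through their neighbors.

In a dynamic environment, the price may have changed by the time they agree. Lu, Li and Wang [2] studied online GNE seeking with varying costs and fixed constraints. Meng, Li, Hong, Chen and Wang [3] let the constraints vary too. They start from a scheme with a common multiplier, replace that multiplier by local estimates, and state the regret bound $\mathcal O(T^{7/8}+T^{5/6}\sqrt{\Phi_T^*})$. Their path length $\Phi_T^*$ restricts only the equilibrium, so prices may jump in every round. Their later paper [4] treats static regret and games that converge to a limit. Tracking without shared constraints is studied in [5], [6].

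The model of [3] invites a question that these works do not address: *how much is lost by removing the coordinator?* The literature suggests two answers. In static nonsmooth optimization, local computation hides communication, and the network affects only a lower-order term [7], [8]. In adversarial online learning, a feedback delay of $D$ rounds slows learning by the full factor $D$ [9], and lower bounds for networks are built on this effect [10], [11]. For the present problem the answer lies strictly between these two. The contributions are as follows.

1) An algorithm is given in which the players act on all short sequences of guesses about the most violated constraint, and later keep the correct sequence. Without a coordinator, it completes order $1+\log_{m+1}D$ sequential steps each time information crosses the network.

2) A matching lower bound is proved for every graph with at least three players, every number of constraints and every broadcast rate. It allows messages of unlimited size between neighbors. A broadcast of $\log_2(m+1)$ bits per round turns out to be as useful as the exact multiplier.

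3) An example shows that the multiplier consensus scheme of [3] can have linear regret when prices move and the equilibrium does not.

Several ingredients are borrowed. The basic step is an exact-penalty relative of Polyak's switching method [12], with a proximal anchor as in communication sliding [8]. Logarithmic speed-ups from trees of guesses are known in parallel simulated annealing and Monte Carlo sampling [13], [14]. The lower bound uses a resisting oracle [15] and the graph-distance argument of [7]. The exponents of $T$ and $\Phi$ are familiar from tracking with noisy gradients [16]. What is new, to my knowledge, is the factor $\tau$ and the proof that it is optimal.

Section II describes the model, and Section III gives the algorithm and the main theorem. Section IV contains the example, and Section V concludes. The lemmas are proved in the Appendix.

*Notations.* Write $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\Pi_X$ the projection onto $X$, and $[v]_+$ the positive part of $v$. The standard basis of $\mathbb R^m$ is $\mathbf e_1,\dots,\mathbf e_m$. Logarithms have base 2 unless another base is shown.

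## II. Preliminaries

### A. Graph and Broadcast Channel

The players are the vertices of a connected undirected graph on $[N]$ with diameter $D\ge1$. At the end of each round, they may send arbitrary messages to their neighbors. Through these messages, an observation made in round $t$ can affect an action at distance $d$ no earlier than round $t+d$.

A coordinator sees everything that the players have played, observed or sent. At the end of round $t$, it broadcasts a string of exactly $\lfloor bt\rfloor-\lfloor b(t-1)\rfloor$ bits. Any $\ell$ consecutive rounds thus carry between $\lfloor b\ell\rfloor$ and $\lceil b\ell\rceil$ bits. The setting of [3] is $b=0$.

### B. Problem Formulation

Player $i$ has an action set $\Omega_i\subset\mathbb R^{n_i}$ and a cost $J_{i,t}(x_i,x_{-i})$. Let $\Omega=\prod_i\Omega_i$ and $n=\sum_in_i$. The shared constraint is

$$g_t(x):=\sum_{i=1}^Ng_{i,t}(x_i)\le\mathbf 0_m,\qquad m\ge1.$$

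Superscripts denote components, with the convention $g_{i,t}^0=g_t^0=0$. The pseudo-gradient is $F_t=col(\nabla_1J_{1,t},\dots,\nabla_NJ_{N,t})$.

**Assumption 1.** Each $\Omega_i$ is nonempty, compact and convex, and $\Omega$ has diameter at most $R$. Each $J_{i,t}$ is differentiable and convex in $x_i$. On $\Omega$, the map $F_t$ is $\mu$-strongly monotone, $H$-Lipschitz and bounded in norm by $M$.

**Assumption 2.** Each $g_{i,t}^j$ is convex and differentiable, the Jacobian satisfies $\|\nabla g_t\|\le M$ on $\Omega$, and Slater's condition holds in every round.

The variational GNE $x_t^*$ is then unique. It is the feasible point for which some $\lambda_t^*\in\mathbb R^m_+$ satisfies [1]

$$\langle\lambda_t^*,g_t(x_t^*)\rangle=0,\qquad\langle F_t(x_t^*)+\nabla g_t(x_t^*)^\top\lambda_t^*,\,x-x_t^*\rangle\ge0\quad\forall x\in\Omega.\tag{1}$$

**Assumption 3.** The multipliers can be chosen with $\|\lambda_t^*\|_1\le\Lambda$.

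These hypotheses follow [3], with the bounds stated for joint quantities so that the constants hide no dependence on $N$ or $m$. A Slater margin $\varsigma$ in every constraint gives Assumption 3 with $\Lambda=MR/\varsigma$.

The feedback is also that of [3]. In round $t$, player $i$ chooses $x_{i,t}\in\Omega_i$ and an estimate $\mathbf x_{i,t}$ of the joint action whose $i$th block is $x_{i,t}$. It then observes

$$\nabla_iJ_{i,t}(\mathbf x_{i,t}),\qquad g_{i,t}(x_{i,t}),\qquad\nabla g_{i,t}(x_{i,t}).$$

Dynamic regret, constraint violation and path length are defined by

$$Reg_i(T)=\sum_{t=1}^T\big(J_{i,t}(x_{i,t},x_{-i,t}^*)-J_{i,t}(x_t^*)\big),$$

$$R_g(T)=\Big\|\Big[\sum_{t=1}^Tg_t(x_t)\Big]_+\Big\|,\qquad\Phi_T^*=\sum_{t=1}^{T-1}\|x_{t+1}^*-x_t^*\|.$$

An *algorithm* is a deterministic rule for all actions, estimates, messages and broadcasts. It may depend on the graph, the action sets, the constants above, $m$, $b$, $T$ and a budget $\Phi\ge0$. The quantity studied is

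$$V_T=\sup_{\Omega}\ \inf_{\text{algorithms}}\ \sup_{\text{games with }\Phi_T^*\le\Phi}\ \max\{Reg_1(T),\dots,Reg_N(T),R_g(T)\},$$

where the games satisfy Assumptions 1–3 and the action sets may have any dimension.

## III. Main Result

Define

$$\tau=\max\Big\{1,\ \frac{D}{1+(bD+\log D)/\log(m+1)}\Big\},$$

$$W_T=\min\Big\{T,\ D(1+\Phi)+\sqrt{\tau T}+(\tau T^2\Phi)^{1/3}\Big\}.$$

The algorithm does not estimate the multiplier. Let $z\in\Omega$ be an *anchor* known to all players, and put $\rho=4H^2/\mu$. For $x\in\Omega$, a stepsize $\alpha>0$ and a *label* $j\in\{0,\dots,m\}$, define $\mathcal T_t(x,j)$ blockwise by

$$\mathcal T_t(x,j)_i=\Pi_{\Omega_i}\Big[x_i-\alpha\Big(\nabla_iJ_{i,t}(x_i,z_{-i})+\rho(x_i-z_i)+\Lambda\nabla g_{i,t}^j(x_i)\Big)\Big].\tag{2}$$

The *correct label* of $x$ in round $t$ is the least $j\in\{0,\dots,m\}$ that maximizes $g_t^j(x)$. Finding it requires information from the whole network. However, after playing $x_i$ once with the estimate $(x_i,z_{-i})$, player $i$ can compute its block of (2) for every label. The players can therefore follow the same hypothetical label sequence without communicating.

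Set

$$k_s=1+\big\lfloor\tfrac12\log_{m+1}D\big\rfloor,\qquad\nu=\Big\lceil\frac{\lceil\log(m+1)\rceil}b\Big\rceil,\qquad k=\max\{k_s,\lfloor D/\nu\rfloor\},$$

with $D/\nu=0$ when $b=0$. Let $c_0=\mu/(4(\mu+\rho))$ and $\theta_*=\min\{1,(\tau\Phi/T)^{2/3}\}$. Starting from $\theta_1=1$, define

$$\kappa_p=c_0\min\{1,k\theta_p\},\qquad\theta_{p+1}=\max\{\theta_*,(1-\kappa_p)\theta_p\},\qquad\alpha_p=\frac{\theta_p}{\mu+\rho}.\tag{3}$$

---

**Algorithm 1: Speculative Anchored Gradient Play**

**Initialization:** Fix a common anchor $z_1\in\Omega$.

**Iteration:** Phase $p$ lasts $4D$ rounds and uses (2) with $z=z_p$ and $\alpha=\alpha_p$. Player $i$ always estimates the others by $z_{-i}$. In rounds not specified below, the joint action is $z$.

1a) *If $k=k_s$, speculate.* Put $x^\emptyset=z$. Go through the words $\omega$ over $\{0,\dots,m\}$ of length less than $k$, in a fixed order of nondecreasing length, using one round for each. In the round $t$ assigned to $\omega$, play $x^\omega$ and store $x^{\omega j}=\mathcal T_t(x^\omega,j)$ for every $j$. Then flood the observed constraint values for $D$ rounds. Starting from the empty word, every player follows the correct labels. This identifies a chain $y^0=z,y^1,\dots,y^k$ among the stored points.

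1b) *Otherwise, use the coordinator.* Put $y^0=z$. For $l=0,\dots,k-1$, play $y^l$ in the first round $t$ of a group of $\nu$ rounds. During that group, the coordinator broadcasts the correct label $j$. Set $y^{l+1}=\mathcal T_t(y^l,j)$.

2) Flood the blocks of $y^k$ for $D$ rounds, and set $z_{p+1}=y^k$.

---

Step 1a) plays at most $2(m+1)^{k_s-1}\le2\sqrt D$ words, so each phase fits into $4D$ rounds. For example, when $m=1$ and $D=16$, seven rounds of play produce three correct steps.

Four lemmas lead to the theorem. The first shows that a correct step makes progress whatever the current price is.

**Lemma 1.** Let Assumptions 1–3 hold, and put $G=(1+\Lambda)M+(H+\rho)R$. For every label $j$, $\|\mathcal T_t(x,j)-x\|\le\alpha G$. For the correct label,

$$\|\mathcal T_t(x,j)-x_t^*\|^2\le\big(1-\alpha(\mu+\rho)\big)\|x-x_t^*\|^2+\alpha\rho\|z-x_t^*\|^2+\alpha^2G^2.\tag{4}$$

*Proof:* See Appendix A. ∎

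**Lemma 2.** If Assumptions 1–3 hold and $\Phi_T^*\le\Phi$, then Algorithm 1 satisfies

$$\sum_{t=1}^T\|x_t-x_t^*\|\le CW_T,$$

where $C$ depends only on $\mu,H,M,R,\Lambda$.

*Proof:* See Appendix B. ∎

The two lower bounds use games that satisfy Assumptions 1–3 with

$$\mu=\tfrac12,\quad H=2,\quad M=5,\quad R=4,\quad\Lambda=2.\tag{5}$$

In the first, prices encode $q$ new symbols of the equilibrium every $\ell$ rounds. The player who needs these symbols is far from the players who observe the prices.

**Lemma 3.** Let $N\ge3$, and let $\ell,q,Q$ be positive integers such that

$$\ell\le\lceil D/2\rceil,\qquad\ell\,2^{\lceil b(\ell-1)\rceil}<(m+1)^{q/6}.\tag{6}$$

Put $r=1/(6000\sqrt{qQ})$. There are action sets on which, for every algorithm, some game sequence with the constants (5) has

$$\Phi_T^*\le2r\Big\lfloor\frac{T-1}{\ell Q}\Big\rfloor,\qquad\max\Big\{\max_iReg_i(T),R_g(T)\Big\}\ge\frac{rT}{24}.$$

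*Proof:* See Appendix C. ∎

**Lemma 4.** For the constants (5), $V_T\ge\frac1{16}\min\{T,D(1+\Phi)\}$.

*Proof:* See Appendix D. ∎

The upper and lower bounds can now be matched.

**Theorem 1.** Fix $0<\mu\le\frac12$, $H\ge2$, $M\ge5$, $R\ge4$ and $\Lambda\ge2$. There are $c,C>0$, depending only on these five constants, such that

$$cW_T\le V_T\le CW_T$$

for every connected graph with $N\ge3$ and all $m\ge1$, $b\ge0$, $T\ge1$ and $\Phi\ge0$. Algorithm 1 attains the upper bound, which also holds for $N=2$ and for arbitrary values of the five constants.

*Proof:* By Assumption 1, each summand of $Reg_i(T)$ is at most $M\|x_t-x_t^*\|$. Since $g_t(x_t^*)\le\mathbf 0_m$, Assumption 2 gives $\|[g_t(x_t)]_+\|\le M\|x_t-x_t^*\|$. The upper bound follows from Lemma 2.

For the lower bound, Lemma 4 settles the case $T\le D(1+\Phi)$. Assume $T>D(1+\Phi)$. Then $V_T\ge D(1+\Phi)/16$, and the two terms involving $\tau$ remain.

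If $\tau=1$, take $\ell=q=1$. Otherwise take

$$\ell=\lceil D/2\rceil,\qquad q=1+\Big\lfloor\frac{6(1+bD+\log D)}{\log(m+1)}\Big\rfloor\le\frac{7D}\tau.$$

In both cases (6) holds and $\ell/q\ge\tau/14$.

First apply Lemma 3 with $Q=\lceil T/\ell\rceil\le2T/\ell$. The path length is zero, and $rT\ge\sqrt{\ell T/(2q)}/6000$. Hence $V_T\ge c\sqrt{\tau T}$.

Next let $\Phi>0$, and put $Q_0=(T/(\ell\Phi))^{2/3}q^{-1/3}$. If $Q_0\ge1$, apply Lemma 3 with $Q=\lceil Q_0\rceil\le2Q_0$. Then

$$\Phi_T^*\le\frac{T}{\ell q^{1/2}Q^{3/2}}\le\Phi,\qquad rT\ge\frac{(\ell T^2\Phi/q)^{1/3}}{6000\sqrt2}.$$

If $Q_0<1$, then $T^2<q\ell^2\Phi^2$, so $(\ell T^2\Phi/q)^{1/3}<\ell\Phi\le16V_T$. In either case $V_T\ge c(\tau T^2\Phi)^{1/3}$. Averaging the three lower bounds completes the proof. ∎

The following corollaries retain the hypotheses of Theorem 1.

**Corollary 1.** Without a coordinator, $\tau=D/(1+\log_{m+1}D)$. In particular, with one shared constraint, a fixed equilibrium and $T\ge D(1+\log D)$,

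$$V_T=\Theta\Big(\sqrt{\frac{DT}{1+\log D}}\Big).$$

*Proof:* Put $b=0$ and use $1+\log D\le D$. In the stated special case, $D\le\sqrt{\tau T}\le T$. ∎

**Corollary 2.** If $b\ge\log(m+1)$, then $\tau=1$. The minimax value has this same order if, instead, every player is told $\lambda_t^*$ exactly at the end of round $t$.

*Proof:* The first claim follows from the definition of $\tau$. For the second, replace $\Lambda\nabla g_{i,t}^j(x_i)$ in (2) by $\nabla g_{i,t}(x_i)^\top\lambda_t^*$. Inequality (7) of Appendix A, and hence Lemma 1, remains true by (1) and convexity. One step can now be taken per round, so the proof of Lemma 2 applies with $k=D$ and $\tau=1$.

The lower bounds also persist. In Lemma 3 with $\ell=q=1$, the multiplier depends only on the current action and the secret of the round just completed. In Lemma 4 it is zero. ∎

**Remark 1.** The number of useful steps per $D$ rounds has order $D/\tau$. The formula for $\tau$ thus says that $D$ rounds of guessing are worth order $\log D$ broadcast bits. If $m\ge D^\varepsilon$ for a fixed $\varepsilon>0$, guessing gains only a constant factor over waiting for the network.

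**Remark 2.** Flooding the constraint values is only a convenience. The sums $g_t(x^\omega)$ can be accumulated along a shortest-path tree, one word per round, and the root can return the correct word. This lengthens a phase by a constant factor and keeps messages within $n+m$ numbers, the size used in [3].

**Remark 3.** The games in Lemma 3 have quadratic costs and $C^\infty$ constraints, but their dimension and the curvature of their constraints grow as $r$ decreases. Neither quantity is bounded in [3]. No lower bound is claimed for fixed dimension, for uniformly smooth constraints, or for randomized algorithms. Algorithm 1 uses the budget $\Phi$, much as Corollary 1 of [3] uses its growth order.

## IV. An Example

This example shows why averaging multipliers cannot replace the broadcast. Take two players with $\Omega_i=[-1,1]$ and all consensus weights equal to $\frac12$. Let $J_{2,t}=\frac12(x_2-x_1)^2$, and let the remaining data alternate as follows.

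| $t$ | $J_{1,t}$ | $g_{1,t}$ | $g_{2,t}$ | $x_t^*$ | $\lambda_t^*$ |
|---|---|---|---|---|---|
| odd | $\frac12x_1^2$ | $-1$ | $-1$ | $(0,0)$ | $0$ |
| even | $\frac12(x_1-1)^2$ | $x_1$ | $0$ | $(0,0)$ | $1$ |

Here $\Phi_T^*=0$, so Algorithm 1 has regret and violation $\mathcal O(\sqrt T)$.

With the Euclidean mirror map and affine constraints, the scheme of [3] is

$$\tilde x_{i,t+1}=\Pi_{\Omega_i}\big[x_{i,t}-\alpha_t\big(\nabla_iJ_{i,t}(\mathbf x_{i,t})+\gamma\tilde\lambda_{i,t}\nabla g_{i,t}(x_{i,t})\big)\big],$$

$$x_{i,t+1}=(1-\alpha_t)x_{i,t}+\alpha_t\tilde x_{i,t+1},\qquad\lambda_{i,t+1}=\big[(1-\beta\gamma)\tilde\lambda_{i,t}+\gamma^2g_{i,t}(\tilde x_{i,t+1})\big]_+.$$

Here $\alpha_t=t^{-a_1}$ with $0<a_1<\frac12$, the parameters $\beta,\gamma\in(0,1)$ depend on $T$, and $\tilde\lambda_{i,t}$ is the average of the two local multipliers. The multipliers start at zero. Player 2's estimate of $x_1$ also starts at zero, and is averaged with $x_{1,t}$ after each round.

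An even round raises the multipliers from zero to at most $\gamma^2$, and the next odd round resets them to zero. They therefore vanish in even rounds, while $\nabla g_{i,t}$ vanishes in odd rounds. They never affect the actions, and $u_t=x_{1,t}-\frac12$ obeys

$$u_{t+1}=(1-\alpha_t^2)u_t+\tfrac12(-1)^t\alpha_t^2.$$

Two steps give $u_{t+2}=(1-\alpha_t^2)(1-\alpha_{t+1}^2)u_t+o(\alpha_t^2)$. Since $\sum_t\alpha_t^2=\infty$, it follows that $x_{1,t}\to\frac12$. Player 2's estimate, and then $x_{2,t}$, converge to $\frac12$ as well. Consequently

$$Reg_2(T)/T\to\tfrac18.$$

Theorem 1 of [3] therefore cannot hold with constants independent of $T$. Its constants involve a bound on a dual variable that enters the Lagrangian multiplied by $\gamma$. In even rounds of this example, that variable must equal $1/\gamma$.

## V. Conclusion

When the prices of shared constraints vary freely, removing the coordinator slows equilibrium tracking by a factor of order $D/(1+\log_{m+1}D)$. Theorem 1 gives the corresponding factor for every broadcast rate. It remains open whether randomization reduces this factor when the game sequence is fixed before the players' random choices.

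## Appendix

### A. Proof of Lemma 1

Drop the index $t$, and put $d=\|x-x^*\|$. Let $\tilde F$ have blocks $\nabla_iJ_i(x_i,z_{-i})$. Its $i$th block differs from that of $F(z)$ by at most $H\|x_i-z_i\|$. Summing squares gives $\|\tilde F-F(z)\|\le H\|x-z\|$, and hence $\|\tilde F-F(x)\|\le2H\|x-z\|$.

The direction $v=\tilde F+\rho(x-z)+\Lambda\nabla g^j(x)$ therefore has norm at most $G$. This proves the first claim.

Let $j$ be correct, so that $g^j(x)=\max\{0,g^1(x),\dots,g^m(x)\}$. By (1), convexity and Assumption 3,

$$\langle F(x^*),x-x^*\rangle\ge-\langle\lambda^*,g(x)-g(x^*)\rangle\ge-\Lambda g^j(x).$$

Also $\langle\nabla g^j(x),x-x^*\rangle\ge g^j(x)-g^j(x^*)\ge g^j(x)$. Strong monotonicity now gives

$$\langle F(x)+\Lambda\nabla g^j(x),x-x^*\rangle\ge\mu d^2.\tag{7}$$

It follows that

$$\begin{aligned}\langle v,x-x^*\rangle&\ge\mu d^2-2H\|x-z\|d+\frac\rho2\big(\|x-z\|^2+d^2-\|z-x^*\|^2\big)\\&\ge\frac{\mu+\rho}2d^2-\frac\rho2\|z-x^*\|^2,\end{aligned}$$

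because $2H\|x-z\|d\le\frac\rho2\|x-z\|^2+\frac\mu2d^2$. Expanding $\|x-\alpha v-x^*\|^2$ and using nonexpansiveness of the projection yields (4). ∎

### B. Proof of Lemma 2

The tracking error is always at most $RT$. If $\tau\Phi\ge T$, then $W_T=T$, so assume $\tau\Phi<T$.

*Number of steps.* We have $3k_s\ge1+\log_{m+1}D$. If $b>0$, then $\nu\le1+2\log(m+1)/b$ and $k\ge D/(2\nu)$. Thus $6k\ge\min\{D,bD/\log(m+1)\}$, which also holds for $b=0$. Adding the two estimates gives

$$D/k\le9\tau.\tag{8}$$

*One phase.* Freeze the game after round $T$, so that all $K=\lceil T/(4D)\rceil$ phases are complete. Let $e_p$ be the distance from $z_p$ to the equilibrium at the start of phase $p$. Let $\varphi_p$ be the equilibrium path length from then until the start of the next phase. Define

$$C_1=\max\Big\{R,\frac{G}{\sqrt{2c_0}(\mu+\rho)}\Big\},\qquad\varrho_p=C_1\sqrt{\theta_p},$$

$$\epsilon_p=[e_p-\varrho_p]_+,\qquad B_p=\varrho_p+\epsilon_p+\varphi_p.$$

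Then $\epsilon_1=0$, and $\|z_p-x_t^*\|\le B_p$ throughout phase $p$.

Note that $\alpha_p\rho=(1-4c_0)\theta_p$ and $\alpha_p^2G^2\le2c_0\theta_pB_p^2$. If $y^l$ is played in round $t$, then (4) gives

$$\|y^{l+1}-x_t^*\|\le f(\|y^l-x_t^*\|),\qquad f(d):=\sqrt{(1-\theta_p)d^2+\theta_p(1-2c_0)B_p^2}.$$

The function $f$ is nondecreasing and 1-Lipschitz on $[0,\infty)$, and the points of the chain are played in increasing order of time. Each movement of the equilibrium therefore adds at most its own length to the error.

By induction, the error of $y^l$ when it is played is at most $f^{\circ l}(e_p)+\varphi_p$, where $f^{\circ l}$ is the $l$-fold iterate. Likewise $e_{p+1}\le f^{\circ k}(e_p)+\varphi_p$. Since $e_p\le B_p$,

$$f^{\circ l}(e_p)^2\le B_p^2\big[1-2c_0\big(1-(1-\theta_p)^l\big)\big].\tag{9}$$

Use $1-(1-\theta_p)^k\ge\frac12\min\{1,k\theta_p\}$ and (3) to obtain

$$e_{p+1}\le\sqrt{1-\kappa_p}\,B_p+\varphi_p\le\varrho_{p+1}+(1-\kappa_p/2)\epsilon_p+2\varphi_p.$$

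Thus $\epsilon_{p+1}\le(1-\kappa_p/2)\epsilon_p+2\varphi_p$. If $\Phi=0$, every $\epsilon_p$ is zero. Otherwise $\theta_p\ge\theta_*>0$, and summation gives

$$\sum_{p=1}^K\epsilon_p\le\frac{4\Phi}{c_0}\Big(1+\frac1{k\theta_*}\Big).\tag{10}$$

*Cost of a phase.* By (9), a round spent at the anchor or on the correct chain has error at most $B_p+\varphi_p$. In step 1a), each played point is within $k\alpha_pG$ of the anchor. There are at most $2\sqrt D$ such points, and $k\le2\sqrt D$ in that case. The total error of a phase is therefore at most

$$4D(\varrho_p+\epsilon_p+2\varphi_p+\alpha_pG).\tag{11}$$

*Summation.* Consider the phases with $\theta_p>\theta_*$. While $k\theta_p\ge1$, the sequence $\theta_p$ decreases geometrically with ratio $1-c_0$. Afterwards, $1/\theta_p$ increases by at least $c_0k$ from one such phase to the next. The $h$th of these later phases thus has $\theta_p\le1/(c_0kh)$. Hence

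$$\sum_{p=1}^K\sqrt{\theta_p}\le\frac2{c_0}+2\sqrt{\frac K{c_0k}}+K\sqrt{\theta_*}.$$

Combine this with (8), (10), (11), $\theta_p\le\sqrt{\theta_p}$ and $K\le1+T/D$. The tracking error is at most

$$C\Big(D(1+\Phi)+\sqrt{\tau T}+T\sqrt{\theta_*}+\frac{\tau\Phi}{\theta_*}\Big).$$

The last two terms are absent when $\Phi=0$. Otherwise both equal $(\tau T^2\Phi)^{1/3}$. ∎

### C. Proof of Lemma 3

Number the players so that players 2 and 3 are at distance at least $\lceil D/2\rceil$ from player 1. For $D\ge2$, use the first vertex and the last two vertices of a shortest path of length $D$. For $D=1$, any three players will do. All other players have action set $\{0\}$ and zero costs and constraints.

Let $\Omega_2=\Omega_3=[-1,1]$, and let $\Omega_1$ be the unit ball of $\mathbb R^{mqQ+1}$. Write $s(x_1)$ for the last coordinate of $x_1$. Split the other coordinates into $qQ$ groups of size $m$, and let the columns of $U_h$ be the basis vectors of group $h$.

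Divide time into *blocks* of $\ell$ rounds and *epochs* of $Q$ blocks. Within an epoch, assign disjoint sets of $q$ groups to the blocks. A block with set of groups $\mathcal H$ will have a *secret* $(a_h)_{h\in\mathcal H}$, whose symbols belong to

$$\mathcal A=\{-\mathbf e_1,\mathbf e_1,\mathbf e_2,\dots,\mathbf e_m\}.$$

Put $\delta=320r^2$, and let $\zeta=\delta\sum_{h\in\mathcal H}U_ha_h$ for the current block.

We first run the algorithm on prescribed feedback and choose the secrets. We then construct two game sequences that both produce this feedback.

*Step 1: The prescribed feedback.* Given $x_{1,t}$, define a matrix $P_t$ with $m$ orthonormal columns, a vector $c_t$ and a price $\lambda_t$. All choices below follow fixed rules that do not involve the secret.

- **Case I.** Some $h\in\mathcal H$ has $\|U_h^\top x_{1,t}\|_\infty\le7\delta/8$. Choose such an $h$ and set
$$P_t=-U_h,\qquad c_t=U_h\mathbf e_1,\qquad\lambda_t=\mathbf e_1+a_h/4.$$

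- **Case II.** Otherwise, for each $h\in\mathcal H$ choose $\hat a_h\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_m\}$ with $\langle U_h\hat a_h,x_{1,t}\rangle>7\delta/8$. Call $(\hat a_h)$ the *guess* of $x_{1,t}$. Choose the columns of $P_t$ in the span of the current groups, with
$$P_t\mathbf e_1=q^{-1/2}\sum_{h\in\mathcal H}U_h\hat a_h,$$
and set $c_t=0$ and $\lambda_t=\mathbf e_1$.

In both cases $\lambda_t\ge0$, $\|\lambda_t\|_1\le\frac54$ and $|\lambda_t^1-1|\le\frac14$.

Fix a smooth convex function $\psi$ that vanishes on $[-r/2,r/2]$ and satisfies $|\psi'|\le\frac14$ and $\psi(u)\ge(|u|-r)/4$. A narrow symmetric mollification of $\frac14[|u|-3r/4]_+$ has these properties. Give the players the feedback of

$$J_{1,t}=\tfrac12\|x_1\|^2+\langle c_t,x_1\rangle,\qquad\bar g_{1,t}=P_t^\top x_1+\|x_1\|^2\mathbf e_1,$$

$$J_{2,t}=\tfrac12\big(x_2-\tfrac12s(x_1)\big)^2-\lambda_t^1x_2,\qquad g_{2,t}=\big(x_2+\psi(x_2)-3r^2\big)\mathbf e_1-P_t^\top\zeta,$$

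$$J_{3,t}=\tfrac12\big(x_3+\tfrac12s(x_1)\big)^2-\lambda_t^1x_3,\qquad g_{3,t}=\big(x_3+\psi(x_3)\big)\mathbf e_1.$$

Given the actions and estimates, only the feedback of players 2 and 3 depends on the current secret. No feedback depends on a later secret.

*Step 2: Choice of the secrets.* Suppose the run is fixed up to the start of a block. Simulate the block once for each of the $(m+1)^q$ secrets.

Consider two simulations with the same broadcasts in the first $\ell-1$ rounds. By induction on $l\le\ell-1$, every player at distance greater than $l$ from $\{2,3\}$ has the same information in both after $l$ rounds. Player 1 therefore takes the same $\ell$ actions in both. Across all simulations, player 1 takes at most $\ell2^{\lceil b(\ell-1)\rceil}$ different actions.

Say that an action in Case II *excludes* a secret if its guess agrees with that secret in more than $3q/4$ positions. For a uniformly random secret, agreements with a fixed guess are independent. Each has probability at most $\pi=1/(m+1)\le\frac12$. If $X$ counts them, Markov's inequality for $(3m)^X$ gives

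$$\Pr(X>3q/4)\le\big[4\cdot3^{-3/4}\pi^{3/4}(1-\pi)^{1/4}\big]^q\le\pi^{q/6}.$$

The last step uses $\pi^{1/3}(\pi(1-\pi))^{1/4}\le2^{-5/6}$ and $4\cdot3^{-3/4}<2^{5/6}$.

By (6), some secret is excluded by none of these actions. Choose it and continue to the next block. Secrets of blocks after round $T$ are arbitrary.

*Step 3: A margin in every round.* Fix $\xi\in\{-1,1\}$ for the whole horizon. In each epoch, define $x^*$ by

$$U_h^\top x_1^*=\delta a_h\quad(h\in[qQ]),\qquad s(x_1^*)=\xi r,\qquad x_2^*=\xi r/2,\qquad x_3^*=-\xi r/2.$$

Since $qQ\delta^2\le r^2$, we have $\|x_1^*\|^2\le2r^2$. The point $x^*$ moves by at most $2r$ between epochs, as the lemma requires. Also $P_t^\top x_1^*=P_t^\top\zeta$.

Put $w_t=c_t+P_t\lambda_t$, so that $\|w_t\|\le1$. We claim that

$$\langle w_t,x_{1,t}-x_1^*\rangle\ge10r^2.\tag{12}$$

In Case I, $w_t=-U_ha_h/4$, and the left side is at least $\frac14(\delta-\frac78\delta)=10r^2$. In Case II, $\langle\hat a_h,a_h\rangle\le0$ unless $\hat a_h=a_h$. Since the secret is not excluded, the left side is at least $q^{-1/2}\delta(\frac78q-\frac34q)\ge\delta/8$. This proves (12).

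*Step 4: The actual games.* Let $Z$ have a smooth symmetric density supported in $[-r^2,r^2]$, and put $S(u,v)=\mathbb E\max\{u,v+Z\}$. This function is smooth and convex, and its partial derivatives are nonnegative and sum to one. Its value and gradient agree with those of $\max\{u,v\}$ whenever $|u-v|\ge r^2$.

Keep all the functions of Step 1 except $\bar g_{1,t}$, which is replaced by

$$g_{1,t}(x_1)=P_t^\top x_1+S\big(\|x_1\|^2,L_t(x_1)\big)\mathbf e_1,$$

$$L_t(x_1)=3r^2+\frac{\langle w_t+x_1^*,\,x_1^*-x_1\rangle}{\lambda_t^1}.$$

Each component of $g_{1,t}$ is smooth and convex. By (12) and completion of the square,

$$\begin{aligned}\|x_{1,t}\|^2-L_t(x_{1,t})&\ge\frac{10r^2}{\lambda_t^1}-3r^2-\frac{\|x_1^*\|^2}{\lambda_t^1}-\frac{\|x_1^*\|^2}{4(\lambda_t^1)^2}\\&\ge\Big(8-3-\frac83-\frac89\Big)r^2>r^2.\end{aligned}$$

Thus $g_{1,t}$ and $\bar g_{1,t}$ have the same value and gradient at $x_{1,t}$. The algorithm is deterministic, so by induction on $t$ it reproduces the prescribed run on both game sequences $\xi=\pm1$.

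At the point $x_1^*$, the other argument of $S$ dominates, since $L_t(x_1^*)=3r^2\ge\|x_1^*\|^2+r^2$. It follows that $g_t(x^*)=\mathbf 0_m$ and

$$\nabla_1J_{1,t}(x^*)+\nabla g_{1,t}(x_1^*)^\top\lambda_t=x_1^*+c_t+P_t\lambda_t-(w_t+x_1^*)=0.$$

For players 2 and 3, the corresponding expression is $-\lambda_t^1+\lambda_t^1=0$. Hence $(x^*,\lambda_t)$ satisfies (1).

*Step 5: The assumptions.* The diameter of $\Omega$ is $\sqrt{12}<4$. On the first three players, the linear part of $F_t$ is $I+E$, where $Ex=(0,-s(x_1)/2,s(x_1)/2)$. Here $\|E\|=1/\sqrt2$ and $|\langle Ex,x\rangle|\le\|x\|^2/(2\sqrt2)$, so $\mu=\frac12$ and $H=2$ are valid. Moreover $\|F_t\|^2\le2^2+2(11/4)^2<25$.

The gradient of the term containing $S$ is a convex combination of $2x_1$ and $\nabla L_t$, each of norm at most 2. Therefore $\|\nabla g_t\|\le1+2+\frac54\sqrt2<5$.

Finally, $(x_1^*-\varepsilon P_t\mathbf 1_m,-1,-1)$ is a Slater point for small $\varepsilon>0$. Its first constraint value is at most $-\frac32+\mathcal O(\varepsilon)$, and the others equal $-\varepsilon$. Thus (5) holds, and $x^*$ is the variational GNE.

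*Step 6: Regret and violation.* In the sequence $\xi=1$, the regret of player 2 in round $t$ is at least $\lambda_t^1(r/2-x_{2,t})$. In the sequence $\xi=-1$, that of player 3 is at least $\lambda_t^1(r/2-x_{3,t})$. In both sequences,

$$g_t^1(x_t)=\langle P_t\mathbf e_1,x_{1,t}-\zeta\rangle+\|x_{1,t}\|^2-3r^2+\sum_{i=2}^3\big(x_{i,t}+\psi(x_{i,t})\big).$$

The inner product is at least $-2\delta$ in Case I, and is positive in Case II by (12). The two regrets and $g_t^1(x_t)$ therefore sum to at least

$$\lambda_t^1r+\sum_{i=2}^3\big((1-\lambda_t^1)x_{i,t}+\psi(x_{i,t})\big)-643r^2\ge\frac{3r}4-\frac r2-643r^2\ge\frac r8.$$

Sum over $t$ and use $R_g(T)\ge\sum_tg_t^1(x_t)$. In one of the two sequences, a regret or the violation is at least $rT/24$. ∎

### D. Proof of Lemma 4

Let players 1 and 2 be at distance $D$. Give each the unit ball in a dimension greater than $D2^{\lceil bD\rceil}$, and give the other players the action set $\{0\}$ and zero costs. Let $g_t\equiv-\mathbf 1_m/m$, with constant local parts, and set

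$$J_{1,t}=\tfrac12\|x_1-x_2\|^2,\qquad J_{2,t}=\tfrac12\|x_2-u\|^2.$$

The unit vector $u$ is constant on blocks of $D$ rounds. These games satisfy (5), and their equilibrium is $x_1^*=x_2^*=u$.

Fix the run before a block. As in Step 2 of Appendix C, the actions of player 1 during the block depend on $u$ only through the broadcast bits. As $u$ varies, they take at most $D2^{\lceil bD\rceil}$ values. Choose $u$ orthogonal to all of them. Player 1 then has regret $\frac12\|x_{1,t}-u\|^2\ge\frac12$ in every round of the block.

Do this for $1+\lfloor\Phi/3\rfloor\ge(1+\Phi)/4$ blocks, or until round $T$, and keep $u$ fixed afterwards. Each change moves the equilibrium by at most $2\sqrt2<3$, so $\Phi_T^*\le\Phi$. All later regret terms are nonnegative, and hence

$$Reg_1(T)\ge\tfrac12\min\{T,D(1+\Phi)/4\}.$$

This implies the lemma. ∎

## References

[1] F. Facchinei and C. Kanzow, "Generalized Nash equilibrium problems," *Ann. Oper. Res.*, vol. 175, 2010.

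[2] K. Lu, G. Li, and L. Wang, "Online distributed algorithms for seeking generalized Nash equilibria in dynamic environments," arXiv:2004.00525, 2020.

[3] M. Meng, X. Li, Y. Hong, J. Chen, and L. Wang, "Decentralized online learning for noncooperative games in dynamic environments," arXiv:2105.06200, 2021.

[4] M. Meng, X. Li, Y. Hong, J. Chen, and L. Wang, "Online game with time-varying coupled inequality constraints," arXiv:2306.15954, 2023.

[5] B. Duvocelle, P. Mertikopoulos, M. Staudigl, and D. Vermeulen, "Multi-agent online learning in time-varying games," arXiv:1809.03066, 2018.

[6] H. Hadiji, S. Sachs, and C. Guzmán, "Tracking solutions of time-varying variational inequalities," arXiv:2406.14059, 2024.

[7] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," arXiv:1806.00291, 2018.

[8] G. Lan, S. Lee, and Y. Zhou, "Communication-efficient algorithms for decentralized and stochastic optimization," *Math. Program.*, vol. 180, 2020.

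[9] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[10] Y. Wan et al., "Optimal and efficient algorithms for decentralized online convex optimization," arXiv:2402.09173, 2024.

[11] H. Qiu, M. Zhang, and J. Achddou, "Decentralized online convex optimization with unknown feedback delays," arXiv:2601.07901, 2026.

[12] B. T. Polyak, "A general method of solving extremum problems," *Soviet Math. Dokl.*, vol. 8, 1967.

[13] E. E. Witte, R. D. Chamberlain, and M. A. Franklin, "Parallel simulated annealing using speculative computation," *IEEE Trans. Parallel Distrib. Syst.*, vol. 2, 1991.

[14] A. E. Brockwell, "Parallel Markov chain Monte Carlo simulation by pre-fetching," *J. Comput. Graph. Statist.*, vol. 15, 2006.

[15] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

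[16] J. Cutler, D. Drusvyatskiy, and Z. Harchaoui, "Stochastic optimization under distributional drift," arXiv:2108.07356, 2021.
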